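\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Communicating Lists Under Worst-Case Errors:\\ The Large-Alphabet Capacity for a Fixed Receiver List}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the list encoding/decoding problem of Ko\c{c}ak and Erkip, a sender holds $K$ out of $M$ messages, and a receiver must name $L$ messages that include at least $T$ of them. We study this problem when a fraction $\rho$ of the $q$-ary channel symbols may be altered arbitrarily. For fixed $L$ and $T$ and arbitrary $K$, we prove a Singleton-type bound $\Phi\log q$ on the rate and construct codes that come within $3T$ bits per symbol of it. Here $\Phi$ is the optimum of a harmonic mean under integer knapsack constraints. We evaluate it in closed form for $L\le 2T$, and for $L\ge 3T$ when $\rho\le 2/5$. For $L\ge 2T$, large alphabets and small $\rho$, the receiver's list is worth an ordinary decoding list of size $2(L-T+1)/(T+1)$, whereas separate coding obtains $\lfloor L/T\rfloor$. Bounds on the low-noise error exponent follow.
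\end{abstract}

\section{Introduction}

A code that corrects a fraction $\rho$ of symbol errors has normalized rate at most $1-2\rho$, by the Singleton bound. If the decoder may return $\ell$ candidates, the limit becomes $1-\rho-\rho/\ell$. This is the generalized Singleton bound of Shangguan and Tamo \cite{ST}. Over large alphabets it is approached by random linear codes \cite{AGL} and by explicit codes \cite{JMST}, and it has been extended to list recovery \cite{GST,BCPZ}. All of these results limit the number of whole messages that the decoder returns.

Ko\c{c}ak and Erkip \cite{KE} proposed a different task. The sender has a set of $K$ acceptable messages, and the receiver succeeds if its list of $L$ messages contains $T$ of them. Let $v$ be the probability that a blind guess succeeds. They showed that the error probability $\lambda$ can be made to vanish when $\frac1n\log(1/v)$ stays below the Shannon capacity $C$, and gave a converse that matches for $T=1$. For memoryless channels this threshold cannot be moved for any $T$, because the usual source-channel converse (cf.\ \cite{KV}) gives $(1-\lambda)\log(1/v)\le nC+\log2$. What can be improved is the protection offered at a given rate. The scheme of \cite{KE} guarantees only what its underlying classical code guarantees, and so stops at $1-2\rho$.

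In this paper we find how far that protection can be improved, for fixed $L$ and $T$ and large alphabets. The known results leave a gap even when $K=T$. Sending the set as one message through a list decodable code achieves the generalized Singleton bound with $\ell=\lfloor L/T\rfloor$. In the other direction, an $L$-set has $\binom LT$ subsets of size $T$, which gives a converse with $\ell=\binom LT$. We close this gap for every $K$, up to $3T$ bits per symbol. The optimal codes protect the $T$ delivered messages unequally, although the problem treats them symmetrically. The candidates left by an error pattern then tend to share their better protected entries, and more of them fit in the list.

Several of our tools are borrowed. The analysis of the construction uses the erasure tree of Gopalan, Guruswami and Raghavendra \cite{GGR}. It is noted in \cite{JMST} that this idea preserves the generalized Singleton bound when a code is interleaved with itself. We use unequal rates and count the nodes of the tree level by level. The converse patches a received word together from several codewords as in \cite{ST}, and ends with the entropy argument of priority encoding and multilevel diversity coding \cite{PET,YZ}. Since the sender need not protect any designated messages, we first have to find which ones a code protects. For this we use a maximal-set argument familiar from work on sunflowers \cite{ALWZ} and the blowing-up method \cite{AGK}. To our knowledge, the bound $\Phi$ and its tightness are new for $L>T\geq 2$.

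\subsection{Notation}
\begin{itemize}
\item Logarithms are natural, and $[k]=\{1,\ldots,k\}$. The family of $k$-subsets of $\cA$ is $\binom{\cA}{k}$.
\item Words are written in bold, $d(\x,\y)$ is the Hamming distance, and $\x_\cS$ is the restriction of $\x$ to the coordinates in $\cS$.
\item $H$ denotes entropy. Asymptotic notation refers to $n\to\infty$ unless stated otherwise.
\end{itemize}

\section{Problem Definition}

Throughout, the integers $q\ge2$ and $L\ge T\ge1$ and the fraction $\rho\in(0,1)$ are fixed. The parameters $K\ge T$ and $M\ge\max\{K,L\}$ may depend on the block length $n$, and $K$ may grow exponentially. The first definition is from \cite{KE}.

\begin{definition}
A \emph{list encoding/decoding (LED) code} is a pair of maps $f_n:\binom{[M]}{K}\to[q]^n$ and $g_n:[q]^n\to\binom{[M]}{L}$. When the list $\Lambda$ is sent and $\y$ is received, an error occurs if $|g_n(\y)\cap\Lambda|<T$. The \emph{rate} of a family of such codes is
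\[
\cR=\lim_{n\to\infty}\frac Tn\log\frac{MT}{KL}=\lim_{n\to\infty}\frac Tn\log\frac MK .
\]
\end{definition}

We assume that this limit exists and that $0<\cR<\infty$.

\begin{definition}
A list $\Lambda$ is \emph{protected} if $|g_n(\y)\cap\Lambda|\ge T$ for every $\y$ with $d(\y,f_n(\Lambda))\le\rho n$. The fraction of lists that are protected is denoted by $\gamma_n$.
\end{definition}

Our results are stated in terms of the following optimization problem. Put $D=L-T+1$.

\begin{definition}
A \emph{profile} is a sequence $0\le c_1\le\cdots\le c_T$ such that, for all nonnegative integers $m_1,\ldots,m_T$,
\begin{equation}\label{knap}
\sum_{j=1}^T jm_j\ge D\quad\Longrightarrow\quad\sum_{j=1}^T m_jc_j\ge1 .
\end{equation}
With $s_j=1-\rho-\rho c_j$, let
\[
\Phi=\Phi(\rho;L,T)=\sup\ \frac{T}{\sum_{j=1}^T 1/s_j},
\]
where the supremum is over the profiles with $s_T>0$. If there is no such profile, then $\Phi=0$.
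\end{definition}

\begin{remark}
One can read $c_j$ as the share of the error budget that an adversary must spend to force $j$ more entries into the receiver's list. Then (\ref{knap}) says that $D$ additional entries exhaust the budget. It is enough to impose (\ref{knap}) when $\sum_jm_j\le D$. Thus $T/\Phi$ is the value of a convex program with finitely many linear constraints.
\end{remark}

\section{Necessary and Sufficient Conditions for Protection}

Theorem \ref{suff} gives a construction and Theorem \ref{nec} a strong converse. Their thresholds differ by $T\log8$ nats for every $q$, so the capacity divided by $\log q$ tends to $\Phi$ as $q\to\infty$.

\begin{theorem}[Sufficient condition for protection]\label{suff}
If $\cR<\Phi\log q-T\log8$, then there are $\delta>0$ and a family of LED codes with $\gamma_n\ge1-\exp(-e^{\delta n})$ for all large $n$. If in addition $\log K=o(n)$, then $\gamma_n=1$ for all large $n$.
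\end{theorem}

\begin{IEEEproof}
Choose a profile with $s_T>0$ whose harmonic mean $\phi=T/\sum_js_j^{-1}$ satisfies $\cR<\phi\log q-T\log8$.

\emph{Codebook Generation:} Let
\[
Q_j=\big\lfloor q^{\phi/(Ts_j)}\big\rfloor,\qquad W=\Big\lfloor\tfrac16\big(q^{\phi/T}/8\big)^n\Big\rfloor .
\]
Then $\prod_jQ_j\le q$, so we may regard $[Q_1]\times\cdots\times[Q_T]$ as a subset of $[q]$. Also $Q_j^{s_j}\ge q^{\phi/T}/2$. Proposition \ref{comp} in the Appendix therefore gives maps $\mathbf{u}_j:[W]\to[Q_j]^n$ such that
\begin{equation}\label{avg}
\sum_{i=1}^h d\big(\mathbf{u}_j(b_i),\mathbf{z}\big)>(h-1)(1-s_j)n
\end{equation}
for all $h\ge2$, all distinct $b_1,\ldots,b_h$ and all $\mathbf{z}\in[Q_j]^n$. The codeword of a tuple $(a_1,\ldots,a_T)$ is obtained by stacking the $T$ \emph{layers} $\mathbf{u}_1(a_1),\ldots,\mathbf{u}_T(a_T)$, so that each coordinate is one symbol of $[q]$.

\emph{Encoding:} Let $a_1<\cdots<a_T$ be the $T$ smallest elements of $\Lambda$. If $a_T\le W$, send the codeword of $(a_1,\ldots,a_T)$. Otherwise encoding fails, and an arbitrary word is sent.

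\emph{Decoding:} Replace every received symbol outside $\prod_j[Q_j]$ by a fixed symbol inside it. This does not increase the distance to any codeword. Call the result $\y$. Let $\mathcal{N}$ be the set of tuples in $[\min\{W,M\}]^T$ whose codewords are within distance $\rho n$ of $\y$. Output all entries of all these tuples, padded to a set of size $L$.

\emph{Error Analysis:} We first show that there are at most $L$ distinct entries. Assume $|\mathcal{N}|\ge2$, since otherwise this is clear. Form a tree whose nodes at level $j$ are the distinct suffixes $(a_j,\ldots,a_T)$ of the tuples in $\mathcal{N}$. The root is the empty suffix, at level $T+1$. Let $n_j$ be the number of nodes at level $j$, and put $m_j=n_j-n_{j+1}\ge0$. For a node $\nu$ at level $j$, let $\cE_\nu$ be the set of coordinates in which at least one of its layers $j,\ldots,T$ disagrees with $\y$. This set is empty at the root, and grows from parent to child.

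Suppose that a node $\nu$ at level $j+1$ has children $\nu_1,\ldots,\nu_h$, whose $j$th entries are $b_1,\ldots,b_h$. Let $\mathbf{z}$ equal $\mathbf{u}_j(b_1)$ on $\cE_\nu$, and equal the $j$th layer of $\y$ elsewhere. Then $d(\mathbf{u}_j(b_1),\mathbf{z})\le|\cE_{\nu_1}|-|\cE_\nu|$, and $d(\mathbf{u}_j(b_i),\mathbf{z})\le|\cE_{\nu_i}|$ for $i\ge2$. Hence
\[
\sum_{i=1}^h|\cE_{\nu_i}|-|\cE_\nu|\ge(h-1)(1-s_j)n .
\]
This is trivial for $h=1$, and holds strictly for $h\ge2$ by (\ref{avg}). Sum it over all internal nodes. The left side telescopes to the sum of $|\cE_\nu|$ over the leaves, of which there are $n_1=1+\sum_jm_j$. Since $1-s_j=\rho(1+c_j)$, we get
\[
\Big(1+\sum_jm_j\Big)\rho n>\rho n\sum_jm_j(1+c_j).
\]
Thus $\sum_jm_jc_j<1$, and (\ref{knap}) gives $\sum_jjm_j\le D-1$. The number of distinct entries is therefore at most
\[
\sum_{j=1}^Tn_j=T+\sum_{j=1}^Tjm_j\le L .
\]

So the decoder is well defined, and every list for which encoding succeeds is protected. By the choice of $\phi$, there is $\delta>0$ with $WK/M\ge e^{2\delta n}$ for large $n$. If $W\ge M$, encoding never fails, and this is the case for large $n$ when $\log K=o(n)$. If $W<M$, take $T$ disjoint subsets of $[W]$ of size $\lfloor W/T\rfloor$. Encoding can fail only if $\Lambda$ misses one of them. The fraction of such lists is at most $T\exp(-K\lfloor W/T\rfloor/M)$, which is at most $\exp(-e^{\delta n})$ for large $n$.
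\end{IEEEproof}

\begin{theorem}[Necessary condition for protection]\label{nec}
If $\cR>\Phi\log q$, then for every family of LED codes there is $\delta>0$ such that $\gamma_n\le e^{-\delta n}$ for all large $n$.
\end{theorem}

\begin{IEEEproof}
Suppose that no such $\delta$ exists. Then $\gamma_n=e^{-o(n)}$ along a subsequence. We work with large $n$ in this subsequence and show that $\cR\le\Phi\log q$. Put $\mu=\log(M/K)=n\cR/T+o(n)$, and let $P$ be the uniform distribution on lists. For every fixed $\cZ\subseteq[M]$,
\begin{equation}\label{spread}
P(\cZ\subseteq\Lambda)\le e^{-\mu|\cZ|}.
\end{equation}

\emph{Extracting Cores:} Let $\cG_\x$ be the family of protected lists that are encoded as $\x$, and let $\cC=\{\x:P(\cG_\x)\ge\gamma_nq^{-n}/2\}$. Then $\sum_{\x\in\cC}P(\cG_\x)\ge\gamma_n/2$. For $\x\in\cC$, choose an inclusion-maximal set $\cB_\x\subseteq[M]$ such that $\cG'_\x=\{\Lambda\in\cG_\x:\cB_\x\subseteq\Lambda\}$ satisfies
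\[
\omega(\x):=P(\cG'_\x)\ge(2L)^{-|\cB_\x|}P(\cG_\x).
\]
Such a set exists because the empty set satisfies the inequality. We call $\cB_\x$ the \emph{core} of $\x$. Cores have three properties.
\begin{enumerate}[i.]
\item $|\cB_\x|\le k$, where $k=\lceil T\log q/\cR\rceil+1$ is a constant. Indeed, (\ref{spread}) gives $|\cB_\x|(\mu-\log 2L)\le n\log q+\log(2/\gamma_n)$.
\item $\sum_{\x\in\cC}\omega(\x)=e^{-o(n)}$, and the words $\x$ with $\cZ\subseteq\cB_\x$ have total weight $\omega$ at most $e^{-\mu|\cZ|}$. The first claim follows from (i). The second follows from (\ref{spread}), as the families $\cG'_\x$ are disjoint.
\item If $d(\x,\y)\le\rho n$, then $|g_n(\y)\cap\cB_\x|\ge T$. Indeed, by maximality each message outside $\cB_\x$ lies in less than a fraction $1/(2L)$ of the lists in $\cG'_\x$. So some $\Lambda\in\cG'_\x$ avoids $g_n(\y)\setminus\cB_\x$, and this $\Lambda$ is protected.
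\end{enumerate}

\emph{Confusing the Decoder:} Let $N=n-\lfloor\rho n\rfloor$. For $\cS\subseteq[N]$ and $\x\in\cC$, define
\[
\tau(\cS,\x_\cS)=\max_{\cA\subseteq[M],\ |\cA|\le Dk}\ \ \min_{\x'\in\cC:\ \x'_\cS=\x_\cS}|\cB_{\x'}\cap\cA| .
\]
Fix a maximizer $\cA(\cS,\x_\cS)$ that depends only on $\cS$ and $\x_\cS$. We have $\tau=0$ when $\cS$ is empty. Otherwise $Dk$ messages would meet every core, and the total weight would be at most $Dke^{-\mu}$, contrary to (ii). Hence we may define
\[
t_j(\x)=N-\max\{|\cS|:\tau(\cS,\x_\cS)\le T-j\},\qquad j\in[T].
\]
These integers satisfy $0\le t_1(\x)\le\cdots\le t_T(\x)\le N$.

We claim that the numbers $t_j(\x)/(\rho n)$ form a profile. If they do not, there are $j_1,\ldots,j_h\in[T]$, with repetitions allowed and $h\le D$, such that
\[
\sum_ij_i\ge D,\qquad\sum_it_{j_i}(\x)\le\lfloor\rho n\rfloor .
\]
Choose $\cS_i\subseteq[N]$ of size $N-t_{j_i}(\x)$ with $\tau(\cS_i,\x_{\cS_i})\le T-j_i$. Put $\x^0=\x$, and choose $\x^1,\ldots,\x^h\in\cC$ in turn. The set $\cA_i=\cB_{\x^0}\cup\cdots\cup\cB_{\x^{i-1}}$ has at most $Dk$ elements. So we can choose $\x^i$ to agree with $\x$ on $\cS_i$ and to satisfy $|\cB_{\x^i}\cap\cA_i|\le T-j_i$.

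Take disjoint sets $\mathcal{J}_i\subseteq\{N+1,\ldots,n\}$ of sizes $t_{j_i}(\x)$. Let $\y$ equal $\x^i$ on $\mathcal{J}_i$ for each $i$, and equal $\x$ elsewhere. Then $\y$ agrees with $\x$ on $[N]$, and with $\x^i$ on the $N$ coordinates in $\cS_i\cup\mathcal{J}_i$. So it is within distance $\rho n$ of each of $\x^0,\ldots,\x^h$. By (iii), $g_n(\y)$ contains at least $T$ elements of $\cB_{\x^0}$ and at least $j_i$ elements of each $\cB_{\x^i}\setminus\cA_i$. These sets are disjoint, so $L\ge T+D=L+1$. This contradiction proves the claim. In particular, $t_j(\x)\ge1$ for all $j$.

\emph{Recovering the Cores:} The vector $(t_j(\x))_{j\in[T]}$ takes at most $(n+1)^T$ values. So it has a common value $(t_j)$ on some set $\cC^*\subseteq\cC$ of weight $e^{-o(n)}$. Passing to a further subsequence, assume that $t_j/(\rho n)\to c_j$ for each $j$. Then $(c_j)$ is a profile, and
\[
(N-t_j)/n\to s_j=1-\rho-\rho c_j\ge0 .
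\]
Let $\X$ be distributed on $\cC^*$ in proportion to $\omega$.

Fix $\eta\in(0,1)$ and put $\alpha_j=\min\{1,\,1-t_j/N+\eta\}$, so that $\alpha_1\ge\cdots\ge\alpha_T\ge\eta$. An \emph{$\alpha$-random set} will mean a subset of $[N]$, independent of $\X$, that contains each coordinate independently with probability $\alpha$. We now find, for each $j$, a set $\cZ_j\subseteq\cB_\X$ of size $T-j+1$ that is a function of $\X$ and satisfies
\begin{equation}\label{recover}
H(\cZ_j\mid\cS,\X_\cS)=o(n)\qquad\text{when $\cS$ is $\alpha_j$-random.}
\end{equation}

With probability at least $1/2$ we have $|\cS|>N-t_j$. This follows from $t_j\ge1$ if $\alpha_j=1$, and from Chebyshev's inequality otherwise. For such $\cS$ and every $\x\in\cC^*$, the definition of $t_j$ gives $|\cB_\x\cap\cA(\cS,\x_\cS)|\ge T-j+1$. A core has at most $2^k$ subsets. So each $\x\in\cC^*$ has a subset $\cZ_j(\x)\subseteq\cB_\x$ of size $T-j+1$ for which the family
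\[
\mathcal{F}_\x=\{\cS:\cZ_j(\x)\subseteq\cA(\cS,\x_\cS)\}
\]
has probability at least $2^{-k-1}$. Put $\cZ_j=\cZ_j(\X)$.

Let $\cS'$ be a member of $\mathcal{F}_\X$ that minimizes $\Delta=|\cS\triangle\cS'|$, with ties broken by a fixed rule. Given $\X=\x$, the variable $\Delta$ is a function of $N$ independent bits, and changing one bit changes it by at most $1$. The bounded differences inequality \cite{McD} states that such a variable satisfies $\Pr\{\Delta\le E\Delta-a\}\le e^{-2a^2/N}$ for $a\geq0$. Since $\Delta=0$ with conditional probability at least $2^{-k-1}$, we get $E[\Delta\mid\X=\x]\le\sqrt{(k+1)N}$.

Given $\cS$ and $\X_\cS$, we can specify $\cZ_j$ by naming in turn $\Delta$, the set $\cS\triangle\cS'$, the symbols of $\X$ on $\cS'\setminus\cS$, and a subset of $\cA(\cS',\X_{\cS'})$. Therefore
\[
H(\cZ_j\mid\cS,\X_\cS)\le\log(n+1)+E[\Delta]\log(nq)+Dk\log2=o(n),
\]
which is (\ref{recover}).

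\emph{Entropy Analysis:} Let $V_j=(\cZ_j,\ldots,\cZ_T)$, and let $V_{T+1}$ be constant. By (ii), each value of $\cZ_j$ has probability at most $e^{-\mu(T-j+1)+o(n)}$. Hence
\begin{equation}\label{ent}
H(V_j)\ge H(\cZ_j)\ge(T-j+1)\mu-o(n).
\end{equation}
For a function $V$ of $\X$ and an $\alpha$-random set $\cS$, define
\[
F(\alpha\mid V)=\frac1\alpha H(\X_\cS\mid\cS,V)=\sum_{i=1}^NH\big(X_i\mid\cS\cap[i-1],\,\X_{\cS\cap[i-1]},\,V\big).
\]
The second expression comes from the chain rule. It shows that $0\le F\le N\log q$, and that $F$ is nonincreasing in $\alpha$.

Now let $\cS$ be $\alpha_j$-random. By (\ref{recover}),
\begin{align*}
H(\X_\cS\mid\cS,V_{j+1})-H(\X_\cS\mid\cS,V_j)&=H(\cZ_j\mid V_{j+1})-H(\cZ_j\mid\cS,\X_\cS,V_{j+1})\\
&\ge H(V_j)-H(V_{j+1})-o(n).
\end{align*}
Dividing by $\alpha_j\ge\eta$ gives
\[
F(\alpha_j\mid V_{j+1})\ge\frac{H(V_j)-H(V_{j+1})}{\alpha_j}+F(\alpha_j\mid V_j)-o(n).
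\]
For $j\ge2$ we have $F(\alpha_j\mid V_j)\ge F(\alpha_{j-1}\mid V_j)$, so these inequalities can be chained from $j=T$ down to $j=1$. With the convention $1/\alpha_0=0$, we obtain
\begin{align*}
N\log q&\ge\sum_{j=1}^T\frac{H(V_j)-H(V_{j+1})}{\alpha_j}-o(n)\\
&=\sum_{j=1}^T\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)H(V_j)-o(n)\ \ge\ \mu\sum_{j=1}^T\frac1{\alpha_j}-o(n).
\end{align*}
The last step uses (\ref{ent}) and the nonnegativity of the coefficients. Finally, $N\alpha_j/n\le s_j+\eta+o(1)$. Dividing by $N$ and letting $n\to\infty$, we find
\[
\log q\ge\frac{\cR}{T}\sum_{j=1}^T\frac1{s_j+\eta}.
\]
The profile $(c_j)$ does not depend on $\eta$. Letting $\eta\to0$ shows that every $s_j$ is positive and that $\cR\le\Phi\log q$.
\end{IEEEproof}

\begin{remark}
The list sizes $K$ and $L$ can be traded against each other in the feasibility condition of \cite{KE}, where only their product matters. This is no longer so under worst-case errors. The sender's list size enters the conditions of Theorems \ref{suff} and \ref{nec} only through the rate, while $L$ also determines $\Phi$.
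\end{remark}

\section{Rate, List Size and Reliability}

In this section we evaluate $\Phi$, compare it with separate coding, and return to a memoryless channel.

\begin{corollary}\label{eval}
Let $\ell=\lfloor L/T\rfloor$.
\begin{enumerate}[a)]
\item $\Phi\ge1-\rho-\rho/\ell$, and $\Phi>0$ if and only if $\rho<\ell/(\ell+1)$. For $L=2T$, $\Phi=\max\{0,1-3\rho/2\}$.
\item If $T\le L<2T$ and $\rho<1/2$, then
\[
\frac T\Phi=\frac{L-T}{1-3\rho/2}+\frac{2T-L}{1-2\rho}.
\]
\item If $L\ge3T$ and $\rho\le D/(D+3T+1)$, which includes all $\rho\le2/5$, then
\[
\frac T\Phi=\sum_{j=1}^T\frac1{1-\rho-\rho j/D}.
\]
\item If $L\ge2T$, then $\Phi\le\max\{0,1-\rho-\rho/\ell^*\}$, where
\[
\ell^*=\frac{2(L-T+1)}{T+1}.
\]
Moreover, $\Phi=1-\rho-\rho/\ell^*-O(\rho^2)$ as $\rho\to0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The function $\psi(c)=1/(1-\rho-\rho c)$ is increasing and convex for $c<(1-\rho)/\rho$. Computing $\Phi$ amounts to minimizing $\sum_j\psi(c_j)$ over profiles in this range.

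a) The least number of integers in $[T]$ with sum at least $D$ is $\lceil D/T\rceil=\ell$. So the constant sequence $1/\ell$ is a profile, and every profile has $c_T\ge1/\ell$. This gives the first two claims. For $L=2T$, every profile has $c_j+c_{T+1-j}\ge1$, so by convexity the constant profile $1/2$ is optimal.

b) Every profile has $c_j\ge1$ for $j\ge D$, and $c_j+c_{D-j}\ge1$ for $j<D$. The latter implies $\psi(c_j)+\psi(c_{D-j})\ge2\psi(1/2)$. The profile that equals $1/2$ for $j<D$ and $1$ for $j\ge D$ attains all these bounds.

c) Put $b=\rho/((1-\rho)D)$, so that $b\le1/(3T+1)$. The sequence $j/D$ is a profile, with $s_j=(1-\rho)(1-bj)>0$. The derivative $\psi'(j/D)$ is proportional to $(1-bj)^{-2}$. For any profile $(c_j)$ with $s_T>0$, convexity and Proposition \ref{sub} give
\[
\sum_j\psi(c_j)-\sum_j\psi(j/D)\ge\sum_j\psi'(j/D)\,(c_j-j/D)\ge0 .
\]

d) By Proposition \ref{sub}, every profile has $\frac1T\sum_jc_j\ge(T+1)/(2D)=1/\ell^*$. The harmonic mean of the $s_j$ is at most their arithmetic mean, which gives the upper bound. For the profile $j/D$, the arithmetic mean is $1-\rho-\rho/\ell^*$, and the harmonic mean differs from it by $O(\rho^2)$.
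\end{IEEEproof}

\begin{remark}
Separate coding achieves $1-\rho-\rho/\ell$, the value of the constant profile. Since
\[
\ell^*-\frac LT=\frac{(T-1)(L-2T)}{T(T+1)},
\]
Corollary \ref{eval} shows that for $T\ge2$, small $\rho$ and large alphabets, separate coding is optimal exactly when $L=T$ or $L=2T$. The ratio $\ell^*/\ell$ approaches $2$ when both $T$ and $L/T$ are large.

For example, take $K=T=2$, $L=7$ and $\rho=0.3$. A classical code gives normalized rate $0.4$. The generalized Singleton bound places the large-alphabet capacity between $0.6$ and $0.686$. Its exact value is $0.624$.
\end{remark}

Next consider the memoryless $q$-ary symmetric channel. It changes each symbol with probability $\epsilon\in(0,1/2]$, to a uniformly chosen different symbol. As in \cite{KE}, let $\lambda_{avg}^{(n)}$ be the error probability averaged over all lists.

\begin{corollary}
If $\cR>\Phi\log q$, then every family of LED codes satisfies
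\[
\limsup_{n\to\infty}-\frac1n\log\lambda_{avg}^{(n)}\le\rho\log\frac1\epsilon+\log 2q .
\]
If $\cR<\Phi\log q-T\log8$, then some family satisfies
\[
\liminf_{n\to\infty}-\frac1n\log\lambda_{avg}^{(n)}\ge\rho\log\frac1\epsilon-\log2 .
\]
\end{corollary}

\begin{IEEEproof}
For an unprotected list, some output within distance $\rho n$ of its codeword causes an error. That output has probability at least $(\epsilon/q)^{\rho n}2^{-n}$. A protected list can be decoded wrongly only if more than $\rho n$ symbols change, which has probability at most $2^n\epsilon^{\rho n}$. Hence
\[
(1-\gamma_n)(\epsilon/q)^{\rho n}2^{-n}\le\lambda_{avg}^{(n)}\le1-\gamma_n+2^n\epsilon^{\rho n},
\]
and the claims follow from Theorems \ref{nec} and \ref{suff}.
\end{IEEEproof}

\begin{remark}
Theorem \ref{nec} is false if $T$ and $L$ may grow linearly with $n$. Take $\rho=0.1$, a large prime power $q$, and $k=\lfloor0.88n\rfloor$. By \cite[Theorem 1.3]{AGL}, for large $n$ there is a linear $[n,k]$ code over $\mathbb{F}_q$ with at most $8$ codewords in every ball of radius $0.1n$. Encode it systematically. Identify $[M]$ with $[k]\times\mathbb{F}_q$, and set $K=5k$, $T=\lfloor0.99k\rfloor$ and $L=2T$.

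For each $i\in[k]$, the sender picks a pair $(i,a_i)\in\Lambda$ if there is one, and an arbitrary $a_i$ otherwise. It sends the codeword of $(a_1,\ldots,a_k)$. Each $i$ is missed with probability at most $e^{-5}<0.01$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $T$ of the pairs lie in $\Lambda$ with probability $1-o(1)$.

The receiver outputs all pairs $(i,a_i)$ of all codewords within distance $0.1n$. Each such codeword has at most $0.1n$ systematic symbols that differ from the received word, so there are at most $k+0.8n\le L$ pairs. Thus $\gamma_n\to1$. The rate $\lim\frac Tn\log\frac{MT}{KL}$ equals $0.8712\log(q/10)$. For large $q$ this exceeds $\Phi(0.1;2T,T)\log q=0.85\log q$.
\end{remark}

\section{Conclusions}

We have determined, to within $3T$ bits per symbol, the largest rate at which lists can be communicated under a given fraction of worst-case errors, for fixed $L$ and $T$ and arbitrary $K$. Over large alphabets, interleaving $T$ codes of suitably chosen rates and decoding them jointly is asymptotically optimal. Allowing the sender to choose among many messages brings no benefit beyond its effect on the rate. For small alphabets the converse remains valid, but the additive gap can make the sufficient condition empty. We have not determined the capacity in that case, or when $T$ grows with the block length.

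\appendix

We collect here two auxiliary facts. The first is the standard random coding proof of the average-radius generalized Singleton bound, with explicit constants.

\begin{prop}\label{comp}
Let $s\in(0,1)$, and let $Q$ and $W$ be positive integers with $W\le\frac16(Q^s/4)^n$. Then there are $W$ words in $[Q]^n$ such that any $h\ge2$ of them have total distance more than $(h-1)(1-s)n$ from every $\mathbf{z}\in[Q]^n$.
\end{prop}

\begin{IEEEproof}
Draw $2W$ words independently and uniformly. Call a set of $h\geq2$ indices bad if its words violate the conclusion. In that case they have at least $n+(h-1)sn$ agreements in total with some $\mathbf{z}$. By a union bound over $\mathbf{z}$ and the positions of the agreements, a given set is bad with probability at most
\[
Q^n\,2^{hn}\,Q^{-n-(h-1)sn}\le\big(4^nQ^{-sn}\big)^{h-1}.
\]
The expected number of bad sets is therefore at most
\[
2W\sum_{h\ge2}\big(2W4^nQ^{-sn}\big)^{h-1}\le2W\sum_{h\ge2}3^{-(h-1)}=W .
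\]
Fix an outcome with at most $W$ bad sets, and delete one index from each.
\end{IEEEproof}

The second fact concerns profiles. Its proof passes to a subadditive function, as is usual for valid inequalities in integer programming \cite{Gomory}.

\begin{prop}\label{sub}
Let $(c_j)$ be a profile. If $L\ge2T$, then $\sum_{j=1}^T(c_j-j/D)\ge0$. If $L\ge3T$ and $0\le b\le1/(3T+1)$, then
\[
\sum_{j=1}^T\frac{c_j-j/D}{(1-bj)^2}\ge0 .
\]
\end{prop}

\begin{IEEEproof}
For each integer $i\ge1$, define
\[
\theta_i=\min\Big\{\sum_jm_jc_j:\ \sum_jjm_j=i\Big\}-\frac iD ,
\]
where $m_1,\ldots,m_T$ range over the nonnegative integers. Then $\theta_{i+i'}\le\theta_i+\theta_{i'}$. Also $\theta_j\le c_j-j/D$ for $j\le T$, and $\theta_D\ge0$ by (\ref{knap}).

Let $\sigma_t=\theta_1+\cdots+\theta_t$. Pairing $i$ with $t+1-i$ gives $t\theta_{t+1}\le2\sigma_t$. So $\sigma_t<0$ implies both $\theta_{t+1}<0$ and $\sigma_{t+1}<0$. Since $\theta_D\ge0$, it follows by induction that
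\begin{equation}\label{partial}
\sigma_t\ge0\qquad\text{for }1\le t<D .
\end{equation}
If $L\ge2T$, then $T<D$, and the first claim follows by taking $t=T$.

For the second claim, put $w_j=(1-bj)^{-2}$, so that $1=w_0\le w_1\le\cdots\le w_T$. For $i\in[T]$, pairing $j$ with $T+i-j$ gives $(T+1-i)\theta_{T+i}\le2\sum_{j=i}^T\theta_j$. Hence
\begin{equation}\label{weights}
\sum_{j=1}^Tw_j\theta_j=\sigma_T+\sum_{i=1}^T(w_i-w_{i-1})\sum_{j=i}^T\theta_j\ \ge\ \sum_{j=1}^T\theta_j+\sum_{i=1}^Tv_i\theta_{T+i},
\end{equation}
where
\[
v_i=\frac{(T+1-i)(w_i-w_{i-1})}2=\int_0^1\frac{b(T+1-i)}{(1-b(i-1+r))^3}\,dr .
\]
For $r\in[0,1]$ and $z\in[0,T-1]$, the derivative in $z$ of $(T-z)(1-b(z+r))^{-3}$ has the sign of $b(3T+r-2z)-1$, which is at most zero. So $v_i$ is nonincreasing in $i$. Moreover,
\[
v_1\le\frac{bT}{(1-b)^3}\le\frac13\Big(\frac43\Big)^2<1 .
\]
The coefficients of $\theta_1,\ldots,\theta_{2T}$ on the right of (\ref{weights}) are thus nonnegative and nonincreasing. That side is therefore a nonnegative combination of $\sigma_1,\ldots,\sigma_{2T}$. As $L\ge3T$ gives $2T<D$, it is nonnegative by (\ref{partial}).
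\end{IEEEproof}

\end{document}
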